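# Robust Autoregression with Error Independent of the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust linear regression is well understood when an adversary corrupts a fraction $\epsilon$ of independent samples. In an autoregression of order $p$, however, each observation enters $p+1$ regression equations, so corrupting about a $1/p$ fraction of the series can spoil all of them. Existing error guarantees therefore deteriorate with $p$. In this work, we show that this loss is avoidable. From one corrupted trajectory of length $n$, the coefficients of a well-conditioned Gaussian autoregression can be estimated with Euclidean error $O(\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{p/n})$, which is minimax optimal up to the factor $\sqrt{\log(1/\epsilon)}$. In polynomial time, we obtain error $O(\sqrt\epsilon+\sqrt{p/n})$, and we improve $\sqrt\epsilon$ to $\epsilon^{1-1/k}$ when $n\ge p^k$. If the corrupted positions are random and only their values are adversarial, a polynomial-time estimator has error $O(\epsilon+\sqrt{p/n})$.

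## 1 Introduction

Autoregressive (AR) models are a basic tool for forecasting, signal processing and system identification. They predict each observation from the previous $p$, and long dependencies call for a large order $p$. They are usually fitted to a single record, which may contain sensor faults or deliberate tampering.

For independent Gaussian samples, the cost of such corruption is known. A $p$-dimensional regression vector can be estimated with error of order $\epsilon+\sqrt{p/n}$ when a fraction $\epsilon$ of the samples is contaminated (Gao, 2020). The first term does not depend on the dimension. To our knowledge, no estimator for autoregression, efficient or not, has been shown to have this property. The classical generalized M-estimators have breakdown point at most $1/(p+1)$ (Maronna et al., 2006, Chapter 8), and the corruption fraction tolerated by Bhatia et al. (2016) also vanishes as $p$ grows.

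In this work, we give estimators whose loss from corruption is independent of the order. The adversary may inspect the whole trajectory before choosing which entries to overwrite.

**Technical Challenges:** Robust regression methods rely on most equations being clean. Once $\epsilon\ge1/(p+1)$, there may be no clean equation at all. A natural alternative is to estimate each autocorrelation separately, since only a $2\epsilon$ fraction of the pairs at a given lag is affected. But the errors at different lags add up. For instance, overwriting $\epsilon n\gg p$ consecutive entries of white noise by a positive constant raises each of the first $p$ sign correlations by about $\epsilon$. The resulting Euclidean error is of order $\epsilon\sqrt p$. We therefore ask:

> Can an autoregression be learned from a corrupted trajectory at a cost that depends on the corruption fraction but not on the order?

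**Our Contributions:** We answer this question affirmatively. Let $\kappa$ bound the ratio between the largest and smallest values of the spectral density. Up to a factor $C\kappa^{5/2}$, with $C$ an absolute constant, we prove the following bounds on the expected Euclidean error of the coefficients for all $n\ge2p$.

| Corrupted positions | Error | Running time |
|---|---|---|
| adversarial | $\epsilon\sqrt{\log(e/\epsilon)}+\sqrt{p/n}$ | $e^{O(p)}\,\mathrm{poly}(n)$ |
| adversarial | $\sqrt\epsilon+\sqrt{p/n}$ | $O(n\log n)+\mathrm{poly}(p,\log n)$ |
| adversarial ($k$ even, $n\ge p^k$) | $\sqrt k\,\epsilon^{1-1/k}+\sqrt{p/n}$ | $\mathrm{poly}(n,4^k)$ |
| random | $\epsilon+\sqrt{p/n}$ | $O(n\log n)+\mathrm{poly}(p,\log n)$ |

We also show that the first and last rows are minimax optimal, for fixed $\kappa\ge2$, up to a factor $\sqrt{\log(e/\epsilon)}$ in the corruption term. By the second row, a polynomial-time estimator tolerates a constant fraction of adversarial corruptions at every order, using only $O(p)$ observations.

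The main idea is to sum over all windows before accounting for corruption. The change in a weighted sum of empirical correlations can be written with one term per altered entry. Each term is the output of a linear filter at that entry. It then suffices to show that no filter has large outputs on a small set of positions.

## 2 Related Work

Robust autoregression has been studied since Denby and Martin (1979). Later work limits the propagation of outliers with robust filters (Muler et al., 2009) or estimates autocovariances one lag at a time (Ma and Genton, 2000). These methods are designed to avoid early breakdown, but we know of no error bound for them that is uniform in $p$. The closest finite-sample result is that of Bhatia et al. (2016). Their efficient estimator is consistent when the corruptions are chosen without seeing the series and their fraction shrinks with $p$. We allow an adaptive adversary and a constant fraction, in which case consistency is impossible.

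A related line of work learns fully observed linear systems when some trajectories or states are corrupted (Kanakeri and Mitra, 2025; Ruwanpathirana and Tyagi, 2026). An AR($p$) process is such a system, with the last $p$ observations as its state. However, our adversary can corrupt every one of these states, so even a dimension-free guarantee in that model would not apply here. Chen et al. (2022) study random positions with adversarial values for filtering a known system.

The same propagation of outliers occurs under cellwise contamination of multivariate data (Alqallaf et al., 2009). There, Loh and Tan (2018) bound the error of each covariance entry by $O(\epsilon)$. Over $p$ lags, an entrywise bound of this kind gives $\epsilon\sqrt p$.

Several of our tools come from earlier work. Recovering Gaussian correlations from signs is classical (Van Vleck and Middleton, 1966). We analyze the signs by splitting off independent noise, as in Barber and Kolar (2018). Our condition on small sets is a version of resilience (Steinhardt et al., 2018). Its efficient relaxation uses sum-of-squares moment bounds (Hopkins and Li, 2018; Kothari et al., 2018), and transferring such bounds from Gaussians through a comparison inequality is an idea of Diakonikolas et al. (2025). Our treatment of random positions follows the method of Rudelson and Vershynin (2007) for random submatrices.

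## 3 Preliminaries and Notation

**Autoregressive Setting:** The clean data $x=(x_1,\dots,x_n)$, with $n\ge2p$, come from the stationary process
$$x_t=\sum_{j=1}^pa_jx_{t-j}+\xi_t .$$
The innovations $\xi_t$ are i.i.d. centered Gaussians of unknown variance, and $1-\sum_ja_j\zeta^j$ has no zero in $|\zeta|\le1$. Write $P_a(\theta)=1-\sum_ja_je^{ij\theta}$. The spectral density $f$ is proportional to $|P_a|^{-2}$, and we assume $\max f/\min f\le\kappa$ for a known $\kappa$.

The eigenvalues of every covariance matrix of the process lie between $\min f$ and $\max f$. The minimum modulus principle gives $\min|P_a|\le1$, and hence $\max|P_a|\le\sqrt\kappa$. We write $\rho=(\rho_1,\dots,\rho_p)$ for the autocorrelations and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants.

**Threat Model:** The learner observes $y\in\mathbb R^n$, which agrees with $x$ outside a set $S$.

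- With *adversarial positions*, the adversary sees $x$ and chooses any $S$ of size at most $m=\epsilon n$, where $m$ is a positive integer.
- With *random positions*, each index belongs to $S$ with probability $\epsilon$, independently of the others and of $x$.

In both cases, the adversary chooses the values on $S$ after seeing $x$ and $S$.

**Spectral Notation:** Let $\omega_l=2\pi l/(4p)$ for $0\le l<4p$. For $b,b'\in\mathbb R^{4p}$, define
$$\langle b,b'\rangle=\frac1{4p}\sum_lb_lb'_l,\qquad |b|_2=\langle b,b\rangle^{1/2},\qquad c_j(b)=\frac1{4p}\sum_lb_l\cos(j\omega_l).$$
The vectors $(e^{ij\omega_l})_l$ with $|j|<2p$ are orthonormal, so $\sum_{|j|<2p}c_j(b)^2\le|b|_2^2$.

Extend each $z\in\mathbb R^n$ by zeros. Put $r_j(z)=\frac1n\sum_tz_tz_{t+j}$ and $w_j=(1-|j|/(2p))_+$. Bartlett's spectral estimate is
$$F_l(z)=\sum_{|j|<2p}w_jr_j(z)e^{ij\omega_l}=\frac1{2pn}\sum_{t\in\mathbb Z}\Big|\sum_{j=1}^{2p}z_{t+j}e^{ij\omega_l}\Big|^2\ge0.\tag{1}$$
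Let $A_b$ be the symmetric $n\times n$ matrix with entries $(A_b)_{tt'}=w_{t-t'}c_{t-t'}(b)$. It is linear in $b$, and
$$z^\top A_bz=n\langle b,F(z)\rangle.\tag{2}$$
Thus $b\ge0$ implies $A_b\succeq0$. The all-ones vector $b$ gives $A_b=I$. Together with the bound on the $c_j$, this shows that
$$\|A_b\|_{\rm op}\le\|b\|_\infty,\qquad\text{and each row of }A_b\text{ has norm at most }|b|_2.\tag{3}$$

Define $\mathcal B_L=\{b:|b|_2\le1,\ \|b\|_\infty\le L\}$ and the seminorms
$$R_S(z)=\frac1n\sup_{b\in\mathcal B_{1/\epsilon}}\sum_{t\in S}|(A_bz)_t|,\qquad R(z)=\max_{|S|=m}R_S(z).$$
We use the standard volumetric fact that a symmetric convex body of dimension $d$ contains a *net* of at most $5^d$ points such that the maximum of any seminorm on the body is at most twice its maximum on the net.

**Estimation Procedure:** The estimator has five steps.

1. Take signs: $u=\operatorname{sign}(y)\in\{\pm1\}^n$.
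2. *Without repair*, set $z=u$. *With repair by a seminorm $N$*, let $z$ minimize $N$ over $\{z\in[-1,1]^n:\|z-u\|_1\le2m\}$.
3. Cap the spectrum: $\hat F_l=\min(F_l(z),\kappa)$.
4. Set $\hat\rho_0=1$ and, for $1\le j\le p$,
$$\hat\rho_{\pm j}=\sin\Big(\frac\pi2\cdot\frac{c_j(\hat F)}{w_j(1-j/n)}\Big).$$
5. Define the Yule–Walker residual $Y(\hat\rho,\alpha)_i=\hat\rho_i-\sum_{j=1}^p\alpha_j\hat\rho_{i-j}$ for $1\le i\le p$. Output an $\hat a$ minimizing $\|Y(\hat\rho,\alpha)\|$ subject to $|P_\alpha(\omega_l)|\le\sqrt\kappa$ for all $l$.

Steps 1, 3 and 4 take $O(n\log n)$ time by the fast Fourier transform. Step 5 is a second-order cone program with $O(p)$ variables and constraints. Solving the convex programs to additive accuracy $1/n$ affects only the constants below. Only the repair step needs to know $\epsilon$.

## 4 Robustness Guarantee

In this section, we analyze the procedure under adversarial positions. Let $s=\operatorname{sign}(x)$ be the clean signs, let $F^*=\mathbb EF(s)$, and let $g\sim\mathcal N(0,I_n)$.

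Our first lemma compares the clean signs with white noise. For the proof, we split off an independent Gaussian component of $x$. This makes the signs conditionally independent and their conditional means smooth.

**Lemma 4.1.** *The following hold.*

1. *$\mathbb EN(s)\le3\sqrt\kappa\,\mathbb EN(g)$ for every seminorm $N$ on $\mathbb R^n$.*
2. *$0\le F^*_l\le\kappa$ for every $l$.*
3. *$\mathbb E|F(s)-F^*|_2\le4\sqrt{\kappa p/n}$.*

*Proof.* Rescale so that $\min f=1$. We may write $x=g+h$, where $h$ is an independent centered Gaussian vector with covariance at most $(\kappa-1)I$. Given $h$, the signs are independent with means $\mu(h_t)=\operatorname{erf}(h_t/\sqrt2)$. We have $|\mu'|\le\sqrt{2/\pi}$ and $\mathbb E\mu(h_t)=0$.

(1) Let $s'$ be a conditionally independent copy of $s$, and let $\eta$ be a vector of independent uniform signs. Symmetrization, the contraction principle and Jensen's inequality give
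$$\mathbb EN(s-\mu(h))\le\mathbb EN(s-s')\le2\,\mathbb EN(\eta)\le2\sqrt{\pi/2}\,\mathbb EN(g).$$
Next we use the Maurey–Pisier inequality (Pisier, 1986). For a smooth Lipschitz map $G$, a convex function $N$ and an independent copy $h'$ of $h$, it states that
$$\mathbb EN(G(h)-\mathbb EG(h))\le\mathbb EN\big(\tfrac\pi2DG(h)h'\big).$$
Let $G$ apply $\mu$ to each coordinate. Given $h$, the vector $DG(h)h'$ is centered Gaussian with covariance at most $\frac2\pi(\kappa-1)I$. Hence $\mathbb EN(\mu(h))\le\sqrt{\pi/2}\sqrt{\kappa-1}\,\mathbb EN(g)$. The claim follows from $\sqrt{\pi/2}\,(2+\sqrt{\kappa-1})\le3\sqrt\kappa$.

(2) For $v\in\mathbb R^n$, conditional independence and the Gaussian Poincaré inequality give
$$\mathbb E(v^\top s)^2\le\|v\|^2+(\kappa-1)\|v\|^2=\kappa\|v\|^2.$$
Apply this to the real and imaginary parts of each window in (1). Every index lies in $2p$ windows, so $F_l^*\le\kappa$.

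(3) Fix $j\neq0$. Changing one sign changes $nr_j(s)$ by at most $4$, so its variance given $h$ is at most $4n$. Its conditional mean $\sum_t\mu(h_t)\mu(h_{t+j})$ has squared gradient norm at most $4n$, and hence variance at most $4n(\kappa-1)$. Thus $\operatorname{Var}r_j(s)\le4\kappa/n$. Since $r_0(s)=1$, orthonormality gives $\mathbb E|F(s)-F^*|_2^2\le16\kappa p/n$. ∎

The next lemma reduces the estimation error to an expression with one term for each entry where $z$ differs from $s$. The cap in Step 3 lets us restrict attention to bounded test vectors $b$.

**Lemma 4.2.** *For any output $z$ of Step 2 and any $L>0$,*
$$\|\hat\rho-\rho\|\le2\pi\Big(\frac\kappa L+|F(s)-F^*|_2+\frac1n\sup_{b\in\mathcal B_L}(z-s)^\top A_b(z+s)\Big).\tag{4}$$
*Moreover, $\|\hat a-a\|\le15\kappa^{3/2}\|\hat\rho-\rho\|$.*

*Proof.* Let $D=\hat F-F^*$ and $\delta=|D|_2$. The arcsine law $\mathbb Es_ts_{t+j}=\frac2\pi\arcsin\rho_j$ gives
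$$c_j(F^*)=w_j(1-j/n)\tfrac2\pi\arcsin\rho_j .$$
Since $w_j(1-j/n)\ge1/4$ for $1\le j\le p$, we obtain $\|\hat\rho-\rho\|\le2\pi\delta$. This proves (4) if $\delta\le\kappa/L$.

Suppose that $\delta>\kappa/L$. Both $\hat F$ and $F^*$ take values in $[0,\kappa]$, so $b=D/\delta$ belongs to $\mathcal B_L$. Capping moves $F_l(z)$ toward $F^*_l$ without passing it, so $D_l^2\le D_l(F_l(z)-F_l^*)$. Therefore
$$\delta\le\langle b,F(z)-F^*\rangle\le|F(s)-F^*|_2+\langle b,F(z)-F(s)\rangle .$$
By (2) and the symmetry of $A_b$, the last term equals $\frac1n(z-s)^\top A_b(z+s)$. This proves (4).

Now let $\alpha$ be feasible in Step 5. Every angle is within $\pi/(4p)$ of some $\omega_l$. Bernstein's inequality $\|P_\alpha'\|_\infty\le p\|P_\alpha\|_\infty$ then gives
$$\|P_\alpha\|_\infty\le\frac{\sqrt\kappa}{1-\pi/4}\le5\sqrt\kappa .$$
The vector $Y(\hat\rho,\alpha)-Y(\rho,\alpha)$ consists of $p$ entries of the convolution of $(\hat\rho_j-\rho_j)_{|j|\le p}$ with $(1,-\alpha)$. By Parseval's identity, its norm is at most $\beta=5\sqrt{2\kappa}\,\|\hat\rho-\rho\|$.

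The true vector $a$ is feasible and satisfies $Y(\rho,a)=0$. Hence
$$\|Y(\rho,\hat a)\|\le\|Y(\hat\rho,\hat a)\|+\beta\le\|Y(\hat\rho,a)\|+\beta\le2\beta .$$
Finally, $Y(\rho,\hat a)=T(a-\hat a)$, where $T=(\rho_{i-j})_{i,j\le p}\succeq I/\kappa$. Thus $\|\hat a-a\|\le2\kappa\beta$. ∎

We now bound the output of the filters $A_b$ on small sets. A single net over $\mathcal B_{1/\epsilon}$ would lose a power of $\epsilon$. We instead split $b$ into three parts, so that parts with larger entries have smaller supports.

**Lemma 4.3.** *For every fixed $S\subseteq\{1,\dots,n\}$,*
$$\mathbb ER_S(g)\le\frac Cn\Big(|S|+\sqrt{|S|p/\epsilon}\Big),\qquad \mathbb ER(g)\le C\Big(\epsilon\sqrt{\log(e/\epsilon)}+\sqrt{p/n}\Big).$$

*Proof.* For the first bound, set $X_b=\sum_{t\in S}|(A_bg)_t|$ and $M=|S|$. For the second, let $X_b$ be the maximum of this sum over all sets of size $m$, and set $M=m$. In both cases $X_b$ is a seminorm in $b$. By (3), it is $\sqrt M\|b\|_\infty$-Lipschitz in $g$.

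Suppose that $|b|_2\le1$. By (3), each $(A_bg)_t$ is centered Gaussian with variance at most one. In the first case, $\mathbb EX_b\le|S|$. In the second, with $\lambda=\sqrt{2\log(1/\epsilon)}$,
$$\mathbb EX_b\le m\lambda+\sum_t\mathbb E\big(|(A_bg)_t|-\lambda\big)_+\le m\lambda+ne^{-\lambda^2/2}=m(\lambda+1).$$
Denote the relevant bound on the mean by $B$.

For $0<\gamma\le1$, let $\mathcal C(\gamma,L)$ consist of the vectors in $\mathcal B_L$ with at most $4p\gamma$ nonzero entries. There are at most $(e/\gamma)^{4p\gamma}$ possible supports. Taking a net for each gives at most $(5e/\gamma)^{4p\gamma}$ points in total. Gaussian concentration and the maximal inequality for sub-Gaussian variables yield
$$\mathbb E\sup_{b\in\mathcal C(\gamma,L)}X_b\le2B+C\sqrt{Mp\,L^2\gamma\log(5e/\gamma)}.\tag{5}$$

Split the entries of $b\in\mathcal B_{1/\epsilon}$ by magnitude at the thresholds $\epsilon^{-1/2}$ and $\epsilon^{-3/4}$. By Markov's inequality, the three parts lie in
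$$\mathcal C(1,\epsilon^{-1/2}),\qquad\mathcal C(\epsilon,\epsilon^{-3/4}),\qquad\mathcal C(\epsilon^{3/2},\epsilon^{-1}).$$
Each of these pairs satisfies $L^2\gamma\log(5e/\gamma)\le C/\epsilon$. Summing (5) over the three parts gives $\mathbb E\sup_{b\in\mathcal B_{1/\epsilon}}X_b\le6B+C\sqrt{Mp/\epsilon}$. Dividing by $n$ proves both bounds. ∎

The main guarantee follows by combining the three lemmas.

**Theorem 4.4.** *Under adversarial positions, the estimator without repair satisfies*
$$\mathbb E\|\hat a-a\|\le C\kappa^{5/2}\Big(\sqrt\epsilon+\sqrt{p/n}\Big),$$
*and the estimator with repair by $R$ satisfies*
$$\mathbb E\|\hat a-a\|\le C\kappa^{5/2}\Big(\epsilon\sqrt{\log(e/\epsilon)}+\sqrt{p/n}\Big).$$

*Proof.* Without repair, $d=u-s$ has at most $m$ nonzero entries, each of magnitude $2$. For $b\in\mathcal B_L$ with $L\le1/\epsilon$,
$$\frac1nd^\top A_b(u+s)=\frac2nd^\top A_bs+\frac1nd^\top A_bd\le4R(s)+4L\epsilon.\tag{6}$$
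Take $L=\epsilon^{-1/2}$ in Lemma 4.2, and apply Lemmas 4.1 and 4.3. The first bound follows because $\epsilon\log(e/\epsilon)\le1$.

Now consider repair by any seminorm $N\ge R$. The clean vector $s$ is feasible in Step 2, so
$$N(z)\le N(s),\qquad\|z-s\|_1\le4m,\qquad\|z-s\|_\infty\le2 .$$
The last two inequalities imply $(z-s)^\top v\le4\max_{|S|=m}\sum_{t\in S}|v_t|$ for every $v\in\mathbb R^n$. With $L=1/\epsilon$, the last term in the parentheses of (4) is therefore at most $4R(z)+4R(s)\le8N(s)$. Lemmas 4.1 and 4.2 give
$$\mathbb E\|\hat a-a\|\le C\kappa^{5/2}\Big(\epsilon+\sqrt{p/n}+\mathbb EN(g)\Big).\tag{7}$$
Taking $N=R$ and applying Lemma 4.3 proves the second bound. ∎

To compute the repair, we may replace the supremum over $\mathcal B_{1/\epsilon}$ by twice the maximum over a net. This gives a seminorm with $R\le N\le2R$, which a linear program of size $e^{O(p)}\mathrm{poly}(n)$ minimizes.

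Only Step 5 uses the autoregressive structure. All our upper bounds therefore hold for $\mathbb E\|\hat\rho-\rho\|$, with $\kappa$ in place of $\kappa^{5/2}$, for every centered stationary Gaussian process with $\max f/\min f\le\kappa$.

## 5 Repairing in Polynomial Time

Bound (7) applies to any seminorm that dominates $R$. We now construct one that can be evaluated by semidefinite programming.

Fix an even $k\ge2$. Let $W_t(z)=(z_{t+j})_{|j|<2p}$, and let $v$ be a vector of $4p-1$ indeterminates. Let $\mathcal P_k$ be the set of linear functionals $\mathcal L$ on degree-$k$ forms in $v$ such that $\mathcal L(\|v\|^k)\le1$ and $\mathcal L(q^2)\ge0$ for every form $q$ of degree $k/2$. Define
$$N_k(z)=\Big(\max_{\mathcal L\in\mathcal P_k}\frac1n\sum_{t=1}^n\mathcal L\big[(v^\top W_t(z))^k\big]\Big)^{1/k}.$$

**Lemma 5.1.** *The function $N_k$ is a seminorm, and $R\le\epsilon^{1-1/k}N_k$. If $n\ge p^k$, then $\mathbb EN_k(g)\le3\sqrt k$.*

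*Proof.* For fixed $\mathcal L$, the second derivative of $W\mapsto\mathcal L[(v^\top W)^k]$ in a direction $H$ is
$$k(k-1)\,\mathcal L\big[(v^\top W)^{k-2}(v^\top H)^2\big]\ge0 .$$
So $N_k^k$ is convex. It is also nonnegative, even and homogeneous of degree $k$, which makes $N_k$ a seminorm.

If $|b|_2\le1$, then $(A_bz)_t=v^\top W_t(z)$ for the vector $v=(w_jc_j(b))_j$, which has norm at most one. Evaluation at this vector belongs to $\mathcal P_k$. Hölder's inequality now gives $R\le\epsilon^{1-1/k}N_k$.

For the last claim, replace the zeros outside $\{1,\dots,n\}$ by further independent standard Gaussians. By convexity, this cannot decrease $\mathbb EN_k(g)^k$. Let $T=\frac1n\sum_{t=1}^nW_t(g)^{\otimes k}$. The form associated with $\mathbb ET$ is $(k-1)!!\,\|v\|^k$. The tensor $\mathcal L(v^{\otimes k})$, flattened to a square matrix, is positive semidefinite with trace at most one. Its Frobenius norm is therefore at most one, and
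$$N_k(g)^k\le(k-1)!!+\|T-\mathbb ET\|_F .$$

Each entry of $T$ is an average of $n$ products $\prod_{i=1}^kg_{t+j_i}$. The products at $t$ and $t'$ are independent unless $t-t'$ is one of at most $k^2$ differences $j_i-j_{i'}$. Each product has second moment at most $(2k-1)!!\le k^k$. Hence
$$\mathbb E\|T-\mathbb ET\|_F^2\le(4p)^k\,\frac{k^2k^k}n\le4^kk^{k+2}.$$
It follows that $\mathbb EN_k(g)^k\le k^{k/2}(1+k2^k)\le(3\sqrt k)^k$. ∎

**Theorem 5.2.** *Let $k\ge2$ be even and $n\ge\max(2p,p^k)$. Under adversarial positions, the estimator with repair by $N_k$ runs in time $\mathrm{poly}(n,4^k)$ and satisfies*
$$\mathbb E\|\hat a-a\|\le C\kappa^{5/2}\Big(\sqrt k\,\epsilon^{1-1/k}+\sqrt{p/n}\Big).$$

*Proof.* Apply (7) with $N=\epsilon^{1-1/k}N_k$ and use Lemma 5.1. The value $N_k(z)^k$ is the optimum of a semidefinite program of size $\mathrm{poly}((4p)^k)$ with a bounded feasible set. The Frobenius bound above gives $N_k(z)\le\|z\|$, so $N_k$ is $1$-Lipschitz. The ellipsoid method minimizes it over the polytope of Step 2 with polynomially many approximate evaluations. Finally, $(4p)^k\le4^kn$. ∎

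Taking $k$ of order $\log(e/\epsilon)$ recovers the second bound of Theorem 4.4 in time $\mathrm{poly}(n,1/\epsilon)$, once $n\ge p^{C\log(e/\epsilon)}$.

## 6 Corrupting Random Positions

We next consider an adversary that controls the corrupted values but not their positions. The loss of $\sqrt\epsilon$ in Theorem 4.4 came from the quadratic term in (6). This term is much smaller on a random set, so no repair is needed.

**Lemma 6.1.** *Under random positions, for $0<L\le1/\epsilon$,*
$$\mathbb E\sup_{b\in\mathcal B_L}\ \max_{d\in[-1,1]^n,\ \operatorname{supp}d\subseteq S}|d^\top A_bd|\le C(\epsilon n+Lp).$$

We prove the lemma in Appendix A.

**Theorem 6.2.** *Under random positions, the estimator without repair satisfies*
$$\mathbb E\|\hat a-a\|\le C\kappa^{5/2}\Big(\epsilon+\sqrt{p/n}\Big).$$

*Proof.* Let $\Delta=\epsilon+\sqrt{p/n}$ and take $L=1/\Delta$ in Lemma 4.2. Split the supremum in (4) using the identity in (6).

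The linear term is at most $4R_S(s)$. Since $S$ is independent of $s$, we may apply Lemmas 4.1 and 4.3 conditionally on $S$. As $\mathbb E|S|=\epsilon n$, this gives $\mathbb ER_S(s)\le C\sqrt\kappa\,\Delta$.

By Lemma 6.1, the quadratic term has expected supremum at most $C(\epsilon+Lp/n)\le C\Delta$. The other two terms of (4) have expectation at most $C\kappa\Delta$. ∎

## 7 Lower Bounds

Our guarantees are nearly optimal in both threat models.

**Theorem 7.1.** *Let $\kappa\ge2$, $n\ge2p$ and $0<\epsilon\le1/2$. For every estimator, there are a process and an adversary as in Section 3 for which $\mathbb E\|\hat a-a\|$ is at least*

- *$c\,\big(\epsilon+\sqrt{p/n}\big)$ under adversarial positions, and*
- *$c\,\big(\epsilon/\sqrt{\log(e/\epsilon)}+\sqrt{p/n}\big)$ under random positions.*

We prove the theorem in Appendix B.

## 8 Conclusion

We have shown that the overlap between the windows of an autoregression need not amplify corruption. For well-conditioned Gaussian processes, the minimax error matches that of regression with independent samples up to a factor $\sqrt{\log(e/\epsilon)}$, at every order. Guarantees independent of the order are also achievable in polynomial time.

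We do not close the logarithmic gap, and we have not optimized the dependence on $\kappa$. Under adversarial positions, it remains open whether a polynomial-time estimator can improve on $\sqrt\epsilon$ when $n$ is nearly linear in $p$.

## A Proof of Lemma 6.1

The inner maximum is a seminorm in $b$. At the cost of a factor two, we may restrict $b$ to a net of $\mathcal B_L$ with at most $5^{4p}$ points.

Fix a net point $b$, and let $A$ be the matrix associated with the vector $(|b_l|)_l$. Then $-A\preceq A_b\preceq A$, $\|A\|_{\rm op}\le L$ and $\operatorname{tr}A\le n$. Writing $\chi$ for the indicator vector of $S$, the inner maximum is at most $Z_b^2$, where
$$Z_b=\max_{d}\|A^{1/2}d\|=\sup_{\|v\|\le1}\sum_t\chi_t\,|(A^{1/2}v)_t| .$$
Let $\eta_t$ be independent uniform signs. Centering the $\chi_t$, symmetrizing, and removing the absolute values by the contraction principle gives
$$\mathbb EZ_b\le\epsilon\sqrt{nL}+2\,\mathbb E\big\|A^{1/2}(\eta_t\chi_t)_t\big\|\le\epsilon\sqrt{nL}+2\sqrt{\epsilon\operatorname{tr}A}\le3\sqrt{\epsilon n}.$$

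A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$ (Boucheron et al., 2013, Theorem 6.10). As a function of $\chi$, the variable $Z_b$ is convex and $\sqrt L$-Lipschitz. A union bound over the net gives
$$\Pr\Big(\max_bZ_b>3\sqrt{\epsilon n}+\tau\Big)\le5^{4p}e^{-\tau^2/(2L)}.$$
Integrating this tail yields $\mathbb E\max_bZ_b^2\le C(\epsilon n+Lp)$. ∎

## B Proof of Theorem 7.1

It suffices to prove each term separately. All processes below have innovation variance one.

**The sampling term.** Here the adversary changes nothing. Let $d=\lceil p/2\rceil$, let $\tau=c\sqrt{p/n}$, and write $\operatorname{cas}=\cos+\sin$. For $\sigma\in\{\pm1\}^d$, define
$$a_{d+j}(\sigma)=\frac\tau d\Big(1-\frac{|j|}d\Big)\sum_{l=0}^{d-1}\sigma_l\operatorname{cas}\frac{2\pi lj}d\qquad(|j|<d),$$
and set any remaining coefficient to zero.

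The Fejér kernel $K(\theta)=\sum_{|j|<d}(1-|j|/d)e^{ij\theta}$ is nonnegative and satisfies $\frac1d\sum_lK(\theta\pm2\pi l/d)=1$. Hence $|P_{a(\sigma)}-1|\le\sqrt2\,\tau\le1/10$ for small $c$. Every such model is stable and has spectral ratio at most $2$.

The vectors $(\operatorname{cas}(2\pi lj/d))_{j\bmod d}$ are orthogonal with squared norm $d$. In each residue class modulo $d$, the squared weights $(1-|j|/d)^2$ sum to a number in $[1/2,1]$. If $\sigma$ and $\sigma'$ are at Hamming distance $H$, it follows that
$$2\tau^2H/d\le\|a(\sigma)-a(\sigma')\|^2\le4\tau^2H/d.$$
The covariance matrices $\Sigma,\Sigma'$ of the two trajectories have eigenvalues in $[1/2,2]$. For $H=1$, their Kullback–Leibler divergence is therefore at most
$$C\|\Sigma-\Sigma'\|_F^2\le Cn\|f-f'\|_{L^2}^2\le Cn\|a(\sigma)-a(\sigma')\|^2\le Cc^2.$$
For small $c$, Assouad's lemma shows that any estimate of a uniform $\sigma$ has expected Hamming error at least $d/4$. Round $\hat a$ to the nearest $a(\hat\sigma)$, and let $H$ be the Hamming error of $\hat\sigma$. Then $\|\hat a-a(\sigma)\|\ge\tau H/(2d)$, so the expected error is at least $\tau/8$.

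**Adversarial positions.** Let $x'$ be white noise, and let $x$ be the AR(1) process with coefficient $\alpha=\epsilon/10$. Couple them sequentially, using at each step a maximal coupling of $\mathcal N(0,1)$ and $\mathcal N(\alpha x_{t-1},1)$. Then
$$\Pr(x_t\ne x'_t)\le\alpha\,\mathbb E|x_{t-1}|/\sqrt{2\pi}\le\epsilon/20 .$$
By Markov's inequality, the trajectories differ in at most $\epsilon n$ places with probability at least $19/20$.

Given $x$, the adversary samples $x'$ from this coupling and outputs it whenever the budget permits. The observed law is within total variation $1/20$ of uncorrupted white noise. Le Cam's two-point bound gives expected error at least $c\epsilon$.

**Random positions.** Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and put $\psi=(1-\epsilon)\varphi_1+\epsilon\varphi_4$. Consider any AR(1) process with coefficient $0\le\alpha\le c\epsilon/\sqrt{\log(e/\epsilon)}$. We show that the adversary can make the observations i.i.d. with density $\psi$. The endpoints of this range are then indistinguishable, which proves the bound.

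Let $q_t$ be the density of $x_t$ given $y_1,\dots,y_{t-1}$. We maintain the invariant
$$q_t\le\varphi_1+(\epsilon/2)\varphi_2.\tag{8}$$
Since $\varphi_2\le\sqrt2\,\varphi_4$, it implies that $(\psi-(1-\epsilon)q_t)/\epsilon$ is a probability density. When $t\in S$, the adversary draws $y_t$ from this density using fresh randomness. Given the earlier observations, $y_t$ then has density $\psi$.

Given $y_1,\dots,y_t$, position $t$ is clean with probability
$$\frac{(1-\epsilon)q_t(y_t)}{\psi(y_t)}\le\min\big(1,\,C\epsilon^{-1}e^{-y_t^2/8}\big).$$
In that case $x_t=y_t$, and otherwise $x_t$ has density $q_t$. Considering separately whether $y_t^2$ exceeds $16\log(e/\epsilon)$, we obtain
$$\mathbb E\big[|x_t|e^{\alpha x_t^2/2}\,\big|\,y_1,\dots,y_t\big]\le C\sqrt{\log(e/\epsilon)}.\tag{9}$$
The inequalities $e^r\le1+re^r$ and $2|\zeta x_t|\le\zeta^2+x_t^2$ give, for every real $\zeta$,
$$\varphi_1(\zeta-\alpha x_t)\le\varphi_1(\zeta)e^{\alpha|\zeta x_t|}\le\varphi_1(\zeta)+C\alpha|x_t|e^{\alpha x_t^2/2}\varphi_2(\zeta).$$
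Taking conditional expectations and using (9) proves (8) at time $t+1$, for small $c$. The stationary variable $x_0$ satisfies (9) without conditioning, which starts the induction. ∎
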